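\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}

\begin{document}
\title{On Exactly Optimal H-infinity Control\\ with a Finite Communication Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\dot x=Ax+Bu+w$ with $A$ symmetric and negative definite, the feedback $u=B^TA^{-1}x$ is known to minimize the H-infinity norm from $w$ to $(x,u)$. When $A$ couples the nodes of a network, this feedback generally needs measurements from all of them. We ask how far an actuator has to look if no performance at all may be lost. Assume that each actuator acts on one node, and that no singular value of $B$ equals the reciprocal of the optimal norm. We give an exactly optimal static feedback, in closed form, whose communication radius is bounded in terms of two condition numbers, whatever the size and shape of the network. A variant covers negative semidefinite $A$, as in consensus networks. For definite $A$, a second control law attains the smallest possible worst-case radius to leading order. If actuators are shared between nodes, no such radius exists in general, and we find the exponential rate of the worst-case loss.
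\end{abstract}

\section{Introduction}

An actuator in a large network can usually receive measurements only from nodes a few hops away. The number of hops, called the radius of the controller, is a resource to be traded against performance.

This trade-off is best understood for the linear-quadratic regulator. Optimal gains of spatially invariant systems decay exponentially with distance \cite{bamieh}, and decay estimates for heterogeneous networks are given in \cite{shin,zhang}. On graphs of subexponential growth, truncating the gain causes a loss that is exponentially small in the radius \cite{shin}. A related result for system level synthesis is found in \cite{zhou}. In these works the radius that guarantees a loss of at most $\varepsilon$ tends to infinity as $\varepsilon\to0$.

Exact optimality has been obtained in $H_\infty$ control. Lidstr\"om and Rantzer \cite{lidstrom} showed that $u=B^TA^{-1}x$ is optimal when $A$ is symmetric and Hurwitz. Bergeling, Pates and Rantzer \cite{bpr,bpr2} derived this law from a least-squares problem at a single frequency and extended it beyond symmetric systems. The law is local when $A$ is block diagonal, that is, when the nodes interact only through the actuators. If they also interact physically, $A^{-1}$ is generally dense. For the temperature dynamics of a building, it is proposed in \cite{bpr} to solve $A\nu=x$ and apply $u=B^T\nu$. The equations are sparse, but every heater then depends on every room.

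We ask whether this dependence is necessary. It is not, as the following example shows. Consider a building described by
\begin{equation}\label{building}
\dot x_i=-x_i+\frac14\sum_{j\in\mathcal N_i}(x_j-x_i)+b_iu_i+w_i ,
\end{equation}
where the set $\mathcal N_i$ of rooms adjacent to room $i$ has at most six elements. Let $b_i=3$ if the room has a heater and $b_i=0$ otherwise. Write $L=-A$ and let $\mu$ be the smallest eigenvalue of $L^2+BB^T$. There is a fixed cubic polynomial $q$ such that
\begin{equation}\label{introlaw}
u=-B^T\Big(q(L)+\big(I-Lq(L)\big)(\mu I-BB^T)^{-1}L\Big)x
\end{equation}
has the same $H_\infty$ performance as the best centralized controller. The inverted matrix is diagonal, so each heater looks at most five rooms away. This holds for every floor plan, every number of rooms and every placement of the heaters.

The law \eqref{introlaw} can be read as four steps of an iterative solver for $Lv=x$, started from $(\mu I-BB^T)^{-1}Lx$. The choice of starting point is the main idea of this paper. It uses nearest neighbours only, and it is exact on the states produced by the worst-case disturbances. On other states it is wrong, but there the $H_\infty$ criterion leaves some slack, and a fixed number of steps makes the error fit within it.

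The main results concern symmetric systems in which each actuator acts on one node and $\mu I-BB^T$ is invertible. For the stable systems of this class we also determine the radius needed in the worst case. It is asymptotic to $\frac14\sqrt\kappa\,\ln\chi$ as $\kappa,\chi\to\infty$, where $\kappa$ bounds the condition number of $A$ and $\chi$ bounds $\|B\|^2\|(\mu I-BB^T)^{-1}\|$. Neither restriction on the actuators can be dropped.

\subsection{Outline}
Section~\ref{sec:recipe} formulates the problem and gives the static control law. Section~\ref{sec:radius} determines the worst-case radius. Section~\ref{sec:scope} treats shared actuators and asymmetric systems. Section~\ref{sec:comparison} relates the results to other approaches.

\subsection{Notation and preliminaries}
The Euclidean norm and the spectral norm are both written $\|\cdot\|$, and $e_j$ is the $j$th unit vector. The semidefinite order is denoted $\preceq$.

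Vectors and matrices are partitioned according to the nodes of a finite undirected graph. A node may have several states and any number of inputs. A matrix, or transfer matrix, has \emph{radius} $r$ if its $(i,j)$ block vanishes whenever the distance between nodes $i$ and $j$ exceeds $r$. Radii add under multiplication, and radius zero means block diagonal.

For an interval $[a,\kappa a]$ with $a>0$ and $\kappa>1$, and for $k\geq1$, define
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
R_k(\lambda)=\frac{C_k\big(\frac{\kappa+1-2\lambda/a}{\kappa-1}\big)}{C_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad
q_k(\lambda)=\frac{1-R_k(\lambda)}{\lambda},
\]
where $C_k$ is the Chebyshev polynomial of the first kind. These are the polynomials of the Chebyshev iteration \cite{saad}, and they have degrees $k$ and $k-1$. The denominator of $R_k$ equals $(\rho^k+\rho^{-k})/2$, so
\begin{equation}\label{cheb}
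|R_k(\lambda)|\leq 2\rho^k\leq 2e^{-2k/\sqrt\kappa}\quad\text{for }\lambda\in[a,\kappa a].
\end{equation}

\section{A recipe for optimal control with finite radius}\label{sec:recipe}

Consider the system
\begin{equation}\label{sys}
\dot x=-Lx+Bu+w,
\end{equation}
where $L=L^T\succeq0$ has radius one. A controller is a proper real rational matrix $K$, applied as $u=Kx$. The closed loop from $w$ to $(x,u)$ is
\[
T_K(s)=\begin{bmatrix}I\\K(s)\end{bmatrix}\big(sI+L-BK(s)\big)^{-1}.
\]
Let $\gopt$ be the infimum of $\|T_K\|_\infty$ over all stabilizing controllers, and let $\gamma_r$ be the infimum over those of radius $r$. A stabilizing controller is \emph{optimal} if it attains $\gopt$. Define
\[
G=L^2+BB^T,\qquad \mu=\lambda_{\min}(G),\qquad g=\|G\|,
\]
\[
H=G-\mu I\succeq0,\qquad D=\mu I-BB^T .
\]
We will often use that $\|L\|^2$, $\|B\|^2$, $\|H\|$, $\|D\|$ and $\mu$ are at most $g$, and that
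\begin{equation}\label{key}
L^2=D+H .
\end{equation}
Since $T_K(0)$ is a right inverse of $\begin{bmatrix}L&-B\end{bmatrix}$, we have the least-squares bound of \cite{bpr},
\begin{equation}\label{ls}
\gopt\geq\mu^{-1/2}.
\end{equation}
It holds with equality when $L\succ0$ \cite{lidstrom,bpr}.

\begin{ass}\label{ass}
The matrix $B$ has radius zero, $\mu>0$, and $D$ is invertible.
\end{ass}

The condition $\mu>0$ is stabilizability of \eqref{sys}. Invertibility of $D$ means that no singular value of $B$ equals $\sqrt\mu$. We quantify it by
\[
\theta=g\|D^{-1}\|\geq1 .
\]

\begin{theo}\label{thm:static}
Let Assumption~\ref{ass} hold. The static controller
\begin{equation}\label{static}
K=-B^T\big(q_k(X)+R_k(X)D^{-1}L\big)
\end{equation}
is optimal, with $\|T_K\|_\infty=\mu^{-1/2}$, in each of the following cases.
\begin{enumerate}[(a)]
\item The eigenvalues of $L$ lie in $[a,\kappa a]$, the polynomials are those of this interval, $X=L$, and $k\geq\ln(2\theta)/\ln(1/\rho)$. For the least such $k$, the radius is
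\[
k+1\leq\tfrac12\sqrt\kappa\,\ln(2\theta)+2 .
\]
\item The matrix $L$ may be singular, the polynomials are those of the interval $[\sqrt g/(3\theta^2),\,3\sqrt g/2]$, $X=L+H/(2\sqrt g)$, and $k\geq\frac32\theta\ln(4\theta)$. For the least such $k$, the radius is
\[
2k+1\leq3\theta\ln(4\theta)+3 .
\]
\end{enumerate}
\end{theo}

\begin{remark}\label{rem:idea}
Let $Hv=0$ and consider the constant disturbance $w=\mu v$. The least-norm solution of $Lx-Bu=w$ is $(x,u)=(Lv,-B^Tv)$, and its norm is already $\mu^{-1/2}\|w\|$. An optimal controller must reproduce this steady state without error, which a truncation of $-B^TL^{-1}$ does not do in general. However, \eqref{key} gives $v=D^{-1}Lx$. On these states, the inverse of $L$ agrees with a matrix of radius one.
\end{remark}

\begin{remark}
The design uses the local model, spectral bounds and the global number $\mu$. If $\mu$ is replaced throughout by a lower estimate $\nu>0$ for which $\nu I-BB^T$ is invertible, the same proof gives $\|T_K\|_\infty\leq\nu^{-1/2}$.
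\end{remark}

Before the proof, we give two classes of networks for which $\theta$ is bounded independently of the number of nodes.

\begin{example}[Temperature dynamics]\label{ex:building}
In \eqref{building}, the eigenvalues of $L$ lie in $[1,4]$. Thus $\rho=1/3$ and $g\leq25$. If some room $j$ has no heater, then $1\leq\mu\leq G_{jj}<7$, and the eigenvalues of $D$ belong to $\{\mu,\mu-9\}$. If all rooms have heaters, then $\mu=10$ and $D=I$. In both cases $\|D^{-1}\|\leq1$, so $\theta\leq25$. Since $3^4\geq50$, case (a) applies with $k=4$. This gives \eqref{introlaw} with $q=q_4$.
\end{example}

\begin{example}[Consensus with few actuators]
Let $L$ be the Laplacian of a graph with degrees at most $\Delta$. Here $L$ is singular, so the formula $-B^TL^{-1}$ is not available. Let at most half of the nodes have an actuator, of unit gain, and let every node be within $\ell$ hops of one. Evaluating $G$ on the vector of ones gives $\mu\leq1/2$.

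To bound $\mu$ from below, join each node $j$ to an actuated node $i$ by a shortest path. For any vector $v$, the square $v_j^2$ is at most $\ell+1$ times the sum of $v_i^2$ and the squared increments of $v$ along the path. Each edge and each actuated node belongs to at most $(\Delta+1)^\ell$ paths. With $c=(\ell+1)(\Delta+1)^\ell$, summation gives
\[
\|v\|^2\leq c\,v^T(L+BB^T)v\leq c\,\|v\|\sqrt{2v^TGv}.
\]
Hence $\mu\geq1/(2c^2)$, $\|D^{-1}\|=1/\mu$ and $\theta\leq2c^2(4\Delta^2+1)$. By case (b), there is an optimal static controller whose radius depends only on $\Delta$ and $\ell$.
\end{example}

The proof uses the completion of squares from \cite[proof of Theorem~1]{lidstrom}, in non-strict form.

\begin{lem}\label{lem:cert}
Let $B$ be arbitrary, $\nu>0$ and $X=X^T\succ0$. If a constant matrix $K$ satisfies
\begin{equation}\label{cert}
(X-L)^2+(KX+B^T)^T(KX+B^T)\preceq G-\nu I,
\end{equation}
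then $K$ is stabilizing and $\|T_K\|_\infty\leq\nu^{-1/2}$.
\end{lem}

\begin{proof}
Let $v=X^{-1}x$ and $V=x^TX^{-1}x$. Along every trajectory of \eqref{sys},
\begin{multline}\label{identity}
\dot V+\|x\|^2+\|u\|^2-\nu^{-1}\|w\|^2\\
=\|(X-L)v\|^2+\|u+B^Tv\|^2-v^T(G-\nu I)v-\nu^{-1}\|w-\nu v\|^2 .
\end{multline}
For $u=KXv$, the right-hand side is nonpositive by \eqref{cert}. With $w=0$ this gives $\dot V\leq-\|x\|^2$, which proves stability. Integration from $x(0)=0$ gives the bound on the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Write $X=L+\tau H/\sqrt g$, with $\tau=0$ in case (a) and $\tau=1/2$ in case (b). We first locate the eigenvalues of $X$ in case (b). Clearly $X\preceq\frac32\sqrt g\,I$. For every $v$,
\[
\|L^2v\|^2\leq g^{3/2}\,v^TLv,\qquad \|Hv\|^2\leq g\,v^THv=2g^{3/2}\,v^T(X-L)v .
\]
By \eqref{key} and the Cauchy--Schwarz inequality,
\[
\frac{g^2}{\theta^2}\|v\|^2\leq\|Dv\|^2\leq\big(\|L^2v\|+\|Hv\|\big)^2\leq3g^{3/2}\,v^TXv .
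\]
Thus the eigenvalues of $X$ lie in the stated interval, whose endpoints have a ratio below $9\theta^2$.

Let $R=R_k(X)$. By \eqref{cheb} and the choice of $k$, we have $\theta\|R\|\leq1$ in case (a) and $\theta\|R\|\leq1/2$ in case (b). In both cases,
\begin{equation}\label{small}
\tau^2+(1+\tau)^2\theta^2\|R\|^2\leq1 .
\end{equation}
It follows from \eqref{key} that $LX=D+(I+\tau L/\sqrt g)H$. Since $q_k(X)X=I-R$, we obtain
\[
KX+B^T=-ZH,\qquad Z=B^TRD^{-1}(I+\tau L/\sqrt g),
\]
where $g\|Z\|^2\leq(1+\tau)^2\theta^2\|R\|^2$. Using $H^2\preceq gH$ and \eqref{small}, the left-hand side of \eqref{cert} satisfies
\[
\frac{\tau^2}{g}H^2+HZ^TZH\preceq\big(\tau^2+g\|Z\|^2\big)H\preceq H .
\]
Lemma~\ref{lem:cert} with $\nu=\mu$, together with \eqref{ls}, shows that $K$ is optimal.

Finally, $B$ and $D^{-1}$ have radius zero, while $X$ has radius one in case (a) and radius two in case (b). This gives the stated radii.
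\end{proof}

\section{The worst-case radius}\label{sec:radius}

Given $\kappa>1$ and $\chi\geq1$, consider all systems \eqref{sys}, on all graphs, that satisfy Assumption~\ref{ass} and
\begin{equation}\label{class}
aI\preceq L\preceq\kappa aI\ \text{ for some }a>0,\qquad \|B\|^2\|D^{-1}\|\leq\chi .
\end{equation}
Let $r^\star(\kappa,\chi)$ be the least $r$ such that each of them has an optimal controller of radius $r$, static or dynamic.

\begin{theo}\label{thm:radius}
For all $\kappa>1$ and $\chi\geq1$,
\[
\frac{\ln(\chi/1000)}{2\ln(1/\rho)}-2\;\leq\; r^\star(\kappa,\chi)\;\leq\;\frac{\ln(32\chi)}{2\ln(1/\rho)}+2 .
\]
In particular, $r^\star(\kappa,\chi)\sim\frac14\sqrt\kappa\,\ln\chi$ when both $\kappa$ and $\chi$ tend to infinity.
\end{theo}

The next two subsections supply the controller and the network that prove the two inequalities.

\subsection{A control law with first-order filters}

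Let $\Pi$ be the orthogonal projection onto the eigenvectors of $D$ with negative eigenvalues, and let $S=(D^2)^{-1/2}$. Both have radius zero. Call an input direction \emph{strong} if its singular value in $B$ exceeds $\sqrt\mu=1/\gopt$. The range of $\Pi$ is the part of the state space on which the strong inputs act.

\begin{prop}\label{prop:filter}
Let Assumption~\ref{ass} and \eqref{class} hold. Let $32\chi\rho^{2k}\leq1$ and $\epsilon=a/(8g)$. Then the controller
\begin{equation}\label{filter}
y=\frac{sI+L}{1+\epsilon s}\,x,\qquad
u=-B^T\Big(Sy+2\Pi\big(q_k(L)x+R_k(L)D^{-1}y\big)\Big)
\end{equation}
is optimal and has radius $k+1$. A node without strong inputs uses only its own state and those of its neighbours.
\end{prop}

For the building in Example~\ref{ex:building} one can take $\chi=9$ and $k=3$, so the radius drops to four.

\begin{proof}
The statements on the radius can be read off from \eqref{filter}. The controller is proper and stable. Its state $\xi=y-x/\epsilon$ satisfies $\epsilon\dot\xi=-\xi+(L-I/\epsilon)x$, so in closed loop
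\[
\epsilon\dot y+y=Bu+w .
\]
Let $J=SD=I-2\Pi$, which is symmetric, orthogonal and commutes with $S$. Define
\[
v=L^{-1}x,\quad p=y-Dv,\quad \tilde u=u+B^T(v+Sp),\quad \tilde w=w-\mu(v+Sp).
\]
With $R=R_k(L)$, we have $Sy=Sp+Jv$ and $q_k(L)x+RD^{-1}y=v+RD^{-1}p$. Therefore $\tilde u=-2B^T\Pi RD^{-1}p$, and \eqref{cheb} gives
\begin{equation}\label{utilde}
\|\tilde u\|^2\leq4\chi\|R\|^2\,p^TSp\leq\tfrac12\,p^TSp .
\end{equation}
Moreover, $Bu+w=Dv+Jp+B\tilde u+\tilde w$, so that
\begin{align}
\dot x&=-Hv+Jp+B\tilde u+\tilde w,\label{xdot}\\
\epsilon\dot p&=(J-I)p+B\tilde u+\tilde w-\epsilon DL^{-1}\dot x.\label{pdot}
\end{align}

Consider $V=x^TL^{-1}x+\epsilon\,p^TSp$, which is positive definite in $(x,\xi)$. For $X=L$ and $\nu=\mu$, the right-hand side of \eqref{identity} equals
\[
\|\tilde u\|^2-\mu^{-1}\|\tilde w\|^2-2p^TS(B\tilde u+\tilde w)-p^TSJp-v^THv .
\]
Adding $2\epsilon\,p^TS\dot p$ and using \eqref{pdot}, we get
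\begin{multline*}
\dot V+\|x\|^2+\|u\|^2-\mu^{-1}\|w\|^2\\
=\|\tilde u\|^2-\mu^{-1}\|\tilde w\|^2-p^TS(2I-J)p-v^THv-2\epsilon\,p^TJL^{-1}\dot x .
\end{multline*}
Put $\sigma_1^2=v^THv$, $\sigma_2^2=\mu^{-1}\|\tilde w\|^2$, $\sigma_3^2=\frac12p^TSp$ and $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_3^2$, all roots being nonnegative. By \eqref{utilde} and $S(2I-J)\succeq S$, the right-hand side is at most
\begin{equation}\label{rest}
-\sigma^2+\frac{2\epsilon}{a}\|p\|\,\|\dot x\| .
\end{equation}
Now $\|p\|\leq\sqrt{2g}\,\sigma_3$, and \eqref{utilde} and \eqref{xdot} give
\[
\|\dot x\|\leq\sqrt g\,\big(\sigma_1+\sigma_2+(1+\sqrt2)\sigma_3\big)\leq\sqrt{8g}\,\sigma .
\]
Hence \eqref{rest} is at most $(-1+8g\epsilon/a)\sigma^2=0$.

For $w=0$, it follows that $x$ is square integrable for every initial state. Then so is $\xi$, and the closed loop is stable. Integration from the zero state gives $\|T_K\|_\infty\leq\mu^{-1/2}$, which is optimal by \eqref{ls}.
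\end{proof}

\subsection{A network that needs a long radius}

The lower bounds come from disturbances whose effect on the state is invisible to a given actuator.

\begin{lem}\label{lem:blind}
Let $B$ be arbitrary. Suppose that the real vector $x\neq0$ vanishes at all nodes within distance $r$ of node $i$. Then
\[
\gamma_r^{-2}\leq\sup_{u:\;u_i=0}\;\frac{\|Lx-Bu\|^2}{\|x\|^2+\|u\|^2}.
\]
\end{lem}

\begin{proof}
Let $K$ be stabilizing with radius $r$, and let $s>0$ not be a pole of $K$. Then $u=K(s)x$ has $u_i=0$. The vector $z=(x,u)$ equals $T_K(s)w$ for $w=sx+Lx-Bu$. Thus
\[
\|T_K\|_\infty^{-1}\leq\frac{\|w\|}{\|z\|}\leq s+\frac{\|Lx-Bu\|}{\|z\|}.
\]
Bound the last term by its supremum over $u$ with $u_i=0$, and let $s\to0$.
\end{proof}

\begin{prop}\label{prop:path}
For every $\kappa>1$ and $N\geq2$, there is a system on a path of $N$ nodes that satisfies Assumption~\ref{ass} and \eqref{class} with $\chi=1000\rho^{-2N}$, and for which $\gamma_{N-2}>\gopt$.
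\end{prop}

\begin{proof}
Nodes $1,\dots,N-1$ have one state each, and node $N$ has the two states $x_N$ and $x_{N+1}$. Let $a=(1-\rho)^2$ and $c=\sqrt{1-\rho}$. Set $c_1=c_N=c$, and $c_j=1$ for $1<j<N$. Define $L$ by
\[
x^TLx=a\|x\|^2+\rho\sum_{j=1}^{N-1}(c_jx_j-c_{j+1}x_{j+1})^2+a\rho\,(x_N-x_{N+1})^2 .
\]
Each state occurs in at most two differences, and $a,c\leq1$. Therefore $aI\preceq L\preceq(a+4\rho)I=\kappa aI$.

Let $\psi=e_{N+1}$. The vector $h$ with $h_j=\rho^{N-j}/c_j$ for $j\leq N$ and $h_{N+1}=(1+2\rho)/(\rho c)$ satisfies
\[
Lh=\frac{a(1+3\rho+\rho^2)}{\rho c}\,\psi,
\]
as is checked row by row. Hence
\begin{equation}\label{delta}
\delta\coloneqq a\,e_1^TL^{-1}\psi=\frac{\rho^N}{1+3\rho+\rho^2}\in\big[\rho^N/5,\,1\big].
\end{equation}
The vector $f=L\psi=a(1+\rho)e_{N+1}-a\rho e_N$ is supported on node $N$, and $b=\|f\|$ satisfies $a^2\leq b^2\leq5a^2$. Take
\[
B=\big(b^2I-ff^T+2b^2e_1e_1^T\big)^{1/2},
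\]
which has radius zero. Then $G=b^2I+W$, where
\[
W=L(I-\psi\psi^T)L+2b^2e_1e_1^T .
\]
Thus $\mu=b^2+d$ with $d=\lambda_{\min}(W)\leq\psi^TW\psi\leq b^2$.

Next, we bound $d$ from below. Given $v$, write $Lv=t\psi+y$ with $y\perp\psi$. Then $v^TWv=\|y\|^2+2b^2v_1^2$ and $\delta t=av_1-a\,e_1^TL^{-1}y$. It follows that
\[
\delta^2t^2\leq\big(a|v_1|+\|y\|\big)^2\leq\tfrac32\,v^TWv,
\]
and consequently $a^2\|v\|^2\leq t^2+\|y\|^2\leq\frac52\delta^{-2}\,v^TWv$. By \eqref{delta},
\begin{equation}\label{dlow}
d\geq\tfrac{2}{125}\,a^2\rho^{2N}.
\end{equation}
The eigenvalues of $D=dI+ff^T-2b^2e_1e_1^T$ are $d$, $d+b^2$ and $d-2b^2$. Hence $\|D^{-1}\|=1/d$ and
\[
\|B\|^2\|D^{-1}\|=3b^2/d\leq1000\rho^{-2N}.
\]

Finally, apply Lemma~\ref{lem:blind} with $x=\psi$, $i=1$ and $r=N-2$. We have $B^Tf=0$, and $\|Bu\|\leq b\|u\|$ whenever $u_1=0$. Thus $\|L\psi-Bu\|^2\leq b^2(1+\|u\|^2)$, and $\gamma_{N-2}^{-2}\leq b^2<\mu=\gopt^{-2}$.
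\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
The upper bound is Proposition~\ref{prop:filter} with the least admissible $k$. For the lower bound, let $N$ be the floor of $\ln(\chi/1000)/(2\ln(1/\rho))$. If $N\geq2$, Proposition~\ref{prop:path} gives $r^\star(\kappa,\chi)\geq N-1$, which implies the bound. If $N\leq1$, the bound is negative. The asymptotic formula follows from $\ln(1/\rho)\sim2/\sqrt\kappa$.
\end{proof}

\section{Scope of the results}\label{sec:scope}

We examine in turn the assumptions on the actuator gains, on the actuator structure and on symmetry.

\subsection{Actuator gains close to $1/\gopt$}\label{sec:gains}

For fixed $\kappa$, the systems in Proposition~\ref{prop:path} have $\|L\|$, $\|L^{-1}\|$, $\|B\|$ and $\gopt$ bounded independently of $N$. Nevertheless, every optimal controller must look from one end of the path to the other. The dependence on $\|D^{-1}\|$ in Theorem~\ref{thm:static} therefore cannot be removed.

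The same systems show that the bound in case (b) cannot be made logarithmic. They have $g\leq4\kappa^2a^2$, so $\theta\leq250\kappa^2\rho^{-2N}$ by \eqref{dlow}. The choice $\kappa=(2N+1)^2$ gives $\rho=N/(N+1)$ and $\theta\leq250e^2(2N+1)^4$. A bound on the radius in terms of $\theta$ alone must thus grow at least as $\theta^{1/4}$.

\subsection{Actuators shared between nodes}

If an input acts on several nodes, $D^{-1}$ is generally dense. The following theorem shows that exact optimality with a fixed radius can then fail, even though $\theta$ is bounded.

\begin{theo}\label{thm:shared}
Let $\kappa>1$ and $r\geq1$.
\begin{enumerate}[(a)]
\item If the eigenvalues of $L$ lie in $[a,\kappa a]$ and $B$ has radius one, then
\[
\gopt^{-2}-\gamma_r^{-2}\leq4\|B\|^2\rho^{2r}.
\]
\item On every ring of at least $2r+3$ nodes there is such a system, with $\|B\|\leq4$ and $\theta\leq\kappa^2$, for which
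\[
\gopt^{-2}-\gamma_r^{-2}\geq c_\kappa\,\rho^{2r},
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{enumerate}
\end{theo}

\begin{proof}
For (a), the controller $K=-B^Tq_r(L)$ has radius $r$ and satisfies $KL+B^T=B^TR_r(L)$. If $\nu=\mu-4\|B\|^2\rho^{2r}$ is positive, Lemma~\ref{lem:cert} applies with $X=L$. Otherwise there is nothing to prove.

For (b), let $U$ be the cyclic shift, $Ue_j=e_{j+1}$. With $a=(1-\rho)^2$ and $\beta=\sqrt{2\rho(1+\rho^2)}$, define
\[
L=(1+\rho^2)I+\rho(U+U^T),\qquad B=\begin{bmatrix}\beta(I-U)&\rho(U-U^T)\end{bmatrix}.
\]
Node $j$ owns the $j$th column of both blocks of $B$. Each input is a flow between two nodes, as in a buffer network. Expansion gives $G=(1+\rho)^4I$. Hence $\mu=g=\kappa^2a^2$ and $D=L^2$, so $\theta\leq\kappa^2$ and $\|B\|^2\leq\mu-a^2\leq16$.

Let $v_j=(-\rho)^{r+1-j}$ for $|j|\leq r+1$, and $v_j=0$ elsewhere. Then $\|v\|^2\leq1/(1-\rho^2)$, and $x=Lv$ vanishes within distance $r$ of node $0$. If $u_0=0$, the vector $\eta=u+B^Tv$ has the entry $\beta(v_0-v_1)$, so $\|\eta\|\geq\beta\rho^r$. For $z=(x,u)$, we have $\|z\|\leq\sqrt\mu\|v\|+\|\eta\|$ and
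\[
\mu\|z\|^2-\|Lx-Bu\|^2=\mu\|\eta\|^2-\|B\eta\|^2\geq a^2\|\eta\|^2 .
\]
Since $t/(\sqrt\mu\|v\|+t)$ increases with $t$, Lemma~\ref{lem:blind} gives
\[
\mu-\gamma_r^{-2}\geq\left(\frac{a\beta}{\sqrt{\mu/(1-\rho^2)}+\beta}\right)^2\rho^{2r}.\qedhere
\]
\end{proof}

\subsection{Asymmetric systems}

Consider $E\dot x=Ax+Bu+w$ with $E$ and $A$ invertible. Put $F=EA^T$ and $G=AA^T+BB^T$, and define $\mu$, $g$, $H$, $D$ and $\theta$ from $G$ as before. The bound \eqref{ls} still holds. Consider the inequality
\begin{equation}\label{margin}
\|(G-j\omega F)v\|^2-\mu\,v^*Gv\geq\sigma\big(\|Hv\|^2+\omega^2\|Fv\|^2\big)
\end{equation}
for all real $\omega$ and complex $v$. With $\sigma=0$, it is the frequency condition under which a stabilizing $K_*=B^TA^{-T}$ is optimal \cite[Corollary~1]{bpr}. If it holds with a margin, the recipe of Section~\ref{sec:recipe} carries over.

\begin{prop}\label{prop:asym}
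Let $A$ have radius one and singular values in $[a,\kappa a]$. Let $B$ have radius zero and let $D$ be invertible. Suppose that $K_*$ is stabilizing and that \eqref{margin} holds for some $\sigma\in(0,1]$. With the polynomials of the interval $[a^2,\kappa^2a^2]$ and $k=\lceil\frac\kappa2\ln(8\theta/\sigma)\rceil$, the controller
\[
K=B^T\big(q_k(AA^T)+R_k(AA^T)D^{-1}\big)A
\]
is optimal and has radius $2k+1\leq\kappa\ln(8\theta/\sigma)+3$.
\end{prop}

\begin{proof}
Let $R=R_k(AA^T)$, so that $\delta\coloneqq\theta\|R\|\leq\sigma/4$ by \eqref{cheb}. For $t\in[0,1]$, put $K_t=K_*+t(K-K_*)$. Write a complex vector $x$ as $x=-A^Tv$. Since $AA^T=D+H$,
\[
u=K_tx=-B^Tv+\eta,\qquad \eta=-tB^TRD^{-1}Hv .
\]
Both $\|B\eta\|$ and $\sqrt\mu\|\eta\|$ are at most $\delta\|Hv\|$. For $w=(j\omega E-A)x-Bu$, the quantity $\|w\|^2-\mu(\|x\|^2+\|u\|^2)$ equals the left-hand side of \eqref{margin} plus
\[
\|B\eta\|^2-\mu\|\eta\|^2-2\,\mathrm{Re}\,(Hv-j\omega Fv)^*B\eta\;\geq\;-4\delta\big(\|Hv\|^2+\omega^2\|Fv\|^2\big).
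\]
Hence $\|w\|^2\geq\mu(\|x\|^2+\|u\|^2)$ for all $x$, $\omega$ and $t$. In particular, $E^{-1}(A+BK_t)$ never has an eigenvalue on the imaginary axis. It is Hurwitz at $t=0$, and by continuity also at $t=1$. The same inequality bounds the closed-loop norm by $\mu^{-1/2}$.
\end{proof}

For a family of networks, this radius is independent of size provided that the margin $\sigma$, as well as $\kappa$ and $\theta$, can be chosen uniformly.

\section{Comparison to other methods for distributed control}\label{sec:comparison}

\subsection{Comparison to truncation of centralized controllers}

Chebyshev approximation is the classical tool for proving decay of the inverse of a band matrix \cite{demko}, and such decay underlies the bounds in \cite{shin}. Theorem~\ref{thm:shared}(a) is what this argument gives in the present setting. It corresponds to starting the iteration from zero, and it leaves an exponentially small loss. The new ingredient in Theorem~\ref{thm:static} is the term $R_k(X)D^{-1}L$, which removes the loss altogether. The results in \cite{shin,zhang,zhou} allow more general dynamics and concern a different criterion. Those given here need no condition on the growth of the graph, and no gap between the smallest eigenvalues of $G$.

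\subsection{Comparison to exact decentralization}

Optimal controllers that inherit the structure of the plant are known for block diagonal state matrices \cite{lidstrom,bpr}, for related problems with integral action \cite{pi}, for certain passive networks \cite{pates} and under positivity conditions \cite{vladu}. Conditions for the linear-quadratic regulator to be completely decentralized are given in \cite{mccurdy}. When these results apply, they can give a smaller radius than ours. Theorem~\ref{thm:static} allows any negative semidefinite coupling, with no restriction on the signs of the entries and no matching between the coupling and the actuator gains. Together with \cite{lidstrom} and Theorem~\ref{thm:shared}, it shows that shared actuators and physical coupling are each compatible with exactly optimal local control, while the two combined need not be.

\section{Conclusions and future works}

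For symmetric networks that satisfy Assumption~\ref{ass}, the centralized $H_\infty$ optimum is attained at a radius bounded in terms of condition numbers only. The controllers are explicit. For stable plants, the worst-case radius has been determined to leading order, and only the strong actuators need to look beyond their neighbours.

Three questions are left open. We do not know whether static controllers attain the leading constant in Theorem~\ref{thm:radius}. Without a bound on $\kappa$, the worst-case radius has only been placed between the orders $\theta^{1/4}$ and $\theta\ln\theta$. Finally, it is not known whether the margin in Proposition~\ref{prop:asym} is needed.

\begin{thebibliography}{99}

\bibitem{bamieh}
B.~Bamieh, F.~Paganini and M.~A. Dahleh.
Distributed control of spatially invariant systems.
\emph{IEEE Transactions on Automatic Control}, 47(7):1091--1107, 2002.

\bibitem{bpr}
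C.~Bergeling, R.~Pates and A.~Rantzer.
On closed-form H-infinity optimal control and large-scale systems.
arXiv:1903.06444, 2019.

\bibitem{bpr2}
C.~Bergeling, R.~Pates and A.~Rantzer.
H-infinity optimal control for systems with a bottleneck frequency.
\emph{IEEE Transactions on Automatic Control}, 66(6):2732--2738, 2021.

\bibitem{demko}
S.~Demko, W.~F. Moss and P.~W. Smith.
Decay rates for inverses of band matrices.
\emph{Mathematics of Computation}, 43(168):491--499, 1984.

\bibitem{lidstrom}
C.~Lidstr\"om and A.~Rantzer.
Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix.
arXiv:1510.00070, 2015.

\bibitem{mccurdy}
A.~McCurdy, I.~Collins and E.~Jensen.
Conditions for complete decentralization of the linear quadratic regulator.
arXiv:2604.03490, 2026.

\bibitem{pates}
R.~Pates.
Passive and reciprocal networks: From simple models to simple optimal controllers.
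arXiv:2201.12228, 2022.

\bibitem{pi}
A.~Rantzer, C.~Lidstr\"om and R.~Pates.
Structure preserving H-infinity optimal PI control.
arXiv:1612.07824, 2016.

\bibitem{saad}
Y.~Saad.
\emph{Iterative Methods for Sparse Linear Systems}.
SIAM, second edition, 2003.

\bibitem{shin}
S.~Shin, Y.~Lin, G.~Qu, A.~Wierman and M.~Anitescu.
Near-optimal distributed linear-quadratic regulator for networked systems.
arXiv:2204.05551, 2022.

\bibitem{vladu}
E.~Vladu and A.~Rantzer.
On decentralized H-infinity optimal positive systems.
\emph{IEEE Control Systems Letters}, 7, 2023.

\bibitem{zhang}
R.~Zhang, W.~Li and N.~Li.
On the optimal control of network LQR with spatially-exponential decaying structure.
arXiv:2209.14376, 2022.

\bibitem{zhou}
C.~Zhou and J.~Matias.
Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis.
arXiv:2610.11699, 2026.

\end{thebibliography}

\end{document}
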